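# Minmax regret $p$-center problem on a tree with interval demands in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minmax regret $p$-center problem on a tree with $n$ nodes, known edge lengths and demands given by intervals, $p$ being part of the input. The classical method solves $n+1$ deterministic problems and takes at least quadratic time. We give a deterministic algorithm that takes $O(n\log^2 n)$ time when facilities may be placed anywhere, and $O(n\log^3 n)$ time when they are restricted to nodes. It extends to $q$ scenarios, each with its own intervals, in time near-linear in $nq$. It rests on a data structure that returns, in polylogarithmic time, the optimal radius after any change of a single demand. By contrast, when demands range over the convex hull of the scenarios and facilities may be placed anywhere, deciding whether the optimal regret is zero is coNP-hard even on a path.

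**Key words:** Robustness, Minmax regret, $p$-center location problem, Sensitivity analysis, Trees.

## 1 Introduction

An emergency service usually operates from several stations, whose sites are chosen long before future demand is known. A planner therefore wants sites that remain close to optimal for all plausible demands. This paper asks how much more computation such sites require than sites designed for a single forecast.

The weighted *$p$-center* problem asks for $p$ facilities that minimize the largest weighted distance from a node to its nearest facility. Facilities may lie anywhere on the edges in the *absolute* version, and only at nodes in the *vertex* version. Kariv and Hakimi [12] showed that the problem is NP-hard on general networks and solved it in $O(n^2\log n)$ time on a tree with $n$ nodes. For the absolute version, Megiddo and Tamir [13] obtained $O(n\log^2 n\log\log n)$, and Cole [6] removed the last factor. Wang and Zhang [16] reached $O(n\log n)$ for both versions.

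When the weights are uncertain, the *regret* of a solution is the excess of its cost over the optimum for the weights that actually occur. One then seeks a solution whose largest regret is smallest. Aloulou, Kalaï and Vanderpooten [1] distinguish imprecise forecasts, modelled by intervals, from contrasting futures, modelled by discrete scenarios. They solve the 1-center problem in the second model and propose the $p$-center problem on a tree as a next step. Explicitly listed scenarios turn out to yield to known tools (see section 2). Intervals are harder to handle efficiently, because an input of size $O(n)$ hides $n$ relevant scenarios.

For interval weights, Averbakh and Berman [2] reduced the minmax regret $p$-center problem to $n+1$ deterministic problems in 1997. Combined with [16], this takes $O(n^2\log n)$ time on a tree. To our knowledge, no subquadratic bound has been published for arbitrary $p$. For a single facility on a tree, the time was reduced from $O(n^2)$ [3] to $O(n\log^2 n)$ by Yu, Lin and Wang [17], and then to $O(n\log n)$ by Bhattacharya, Kameda and Song [4].

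We obtain near-linear time for every $p$. Edge lengths are known throughout. The bounds below concern the absolute version on a tree, and the vertex version costs one more logarithmic factor.

- After $O(n\log^2 n)$ preprocessing, the optimal radius resulting from any change of one weight can be found in $O(\log^2 n)$ time (Theorem 1).
- The minmax regret $p$-center problem with interval weights can be solved in $O(n\log^2 n)$ time. With $q$ scenarios, each given by its own intervals, the time is $O(nq\log^2(nq))$ (Theorem 2).
- With $q$ discrete scenarios, each differing from a nominal forecast at one node, the time is $O((n+q)\log^2(n+q))$ (Theorem 3).

We also show that allowing all convex combinations of the scenarios makes the optimal regret of the absolute version hard to compute, even on a path (Theorem 4).

Our starting point is the classical duality between covering and packing on trees [5, 15]. The main new step shows that, in the relevant range of radii, the members of a maximum packing can be selected independently of one another. This step is in the spirit of arc consistency for max-closed constraints [11], and our two passes over the tree resemble those used for tree-shaped constraint networks [8]. The decomposition of the tree is a variant of Frederickson's topology trees [7].

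Section 2 formulates the problem and recalls known results. Section 3 develops the algorithm, and section 4 applies it to an example. Section 5 proves the hardness result, and section 6 concludes.

## 2 Notations and problem formulation

Let $T=(V,E)$ be a tree with nodes $v_1,\dots,v_n$ and positive edge lengths, and let $d$ be the distance between its points. All points are *admissible* in the absolute version, and only the nodes are in the vertex version. A *solution* is a nonempty set $X$ of at most $p$ admissible points, called centers. For a weight vector $w\ge 0$, the cost of $X$ and the *$p$-radius* are

$$D^w(X)=\max_{1\le i\le n} w_i\,d(X,v_i),\qquad r_p(w)=\min_X D^w(X).$$

Given a compact set $S$ of weight vectors, the *minmax regret $p$-center* problem is

$$\min_X R(X),\qquad\text{where } R(X)=\max_{w\in S}\bigl(D^w(X)-r_p(w)\bigr). \tag{1}$$

In the interval model, $S$ is a *box* $\{w: w^-\le w\le w^+\}$ with $w^-\ge 0$. In the discrete model, $S$ is finite. A union of $q$ boxes covers both models. Arithmetic operations and comparisons take unit time.

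A *demand* is a pair $k=(v_k,w_k)$ formed by a node and a positive weight. The $p$-radius of a finite set of demands is defined as above, and the $0$-radius of a nonempty set is $+\infty$. The *ball* of $k$ at level $\lambda\ge0$ is the set of admissible points $x$ with $w_kd(x,v_k)\le\lambda$. Two demands *avoid* each other at level $\lambda$ if their balls are disjoint, and *meet* otherwise. They avoid each other exactly when $\lambda$ is smaller than

$$\delta(k,l)=\min_{x\text{ admissible}}\max\{w_kd(x,v_k),\,w_ld(x,v_l)\}.$$

If $k$ and $l$ meet, their balls share a point of the path from $v_k$ to $v_l$. Indeed, the projection of a common point onto this path is either that point or a node, and it lies in both balls.

In the absolute version, $\delta(k,l)=w_kw_l\,d(v_k,v_l)/(w_k+w_l)$, which takes constant time using nearest common ancestors [9]. In the vertex version, a binary search along the path takes $O(\log n)$ time after $O(n\log n)$ preprocessing. We accordingly set $\tau=1$ in the absolute version and $\tau=\log n$ in the vertex version.

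We use three known results. The first two hold in both versions.

**Fact 1** ([5, 15]). The $p$-radius of a set of demands exceeds $\lambda$ if and only if $p+1$ of them pairwise avoid each other at level $\lambda$. (For subtrees of a tree, the piercing number equals the packing number.)

**Fact 2** ([16]). The $p$-radius and an optimal solution can be computed in $O(n\log n)$ time.

**Fact 3** ([10, 14]). The upper or lower envelope of $m$ line segments can be computed in $O(m\log m)$ time. It has $O(m)$ pieces if all left endpoints have the same abscissa.

The next lemma is the reduction of Averbakh and Berman [2], in the form that we need.

**Lemma 1.** *(a) Let $S$ be a box, and let $w^i$ be obtained from $w^-$ by raising the $i$-th weight to $w_i^+$. Then*
$$R(X)=\max_{1\le i\le n}\bigl(w_i^+d(X,v_i)-r_p(w^i)\bigr). \tag{2}$$
*(b) Suppose that a maximal regret is given as $R(X)=\max_{1\le j\le N}(a_jd(X,u_j)-c_j)$, with $u_j\in V$ and $a_j,c_j\ge0$. Then it can be minimized in $O((n+N)\log(n+N))$ time.*

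**Proof:** (a) Each term of (2) is at most the regret under $w^i$. Conversely, let $w\in S$ be nonzero. Choose $i$ with $w_i>0$ and $D^w(X)=w_id(X,v_i)$, and put $\gamma=w_i^+/w_i\ge1$. Since $w^i\le\gamma w$, we have $r_p(w^i)\le\gamma r_p(w)$. The $i$-th term of (2) is therefore at least $\gamma$ times the regret under $w$, which is nonnegative. The zero vector has regret $0$, so it matters only in the trivial case $S=\{0\}$.

(b) Take $M>\max_jc_j$. For each $j$ with $a_j>0$, attach to $u_j$ a leaf of weight $a_j$ by an edge of length $(M-c_j)/a_j$. Give weight zero to the old nodes. The new tree has $p$-radius at most $M+\min R$. Solve it by Fact 2 and project the centers onto $T$, which gives a solution $X$. If $a_j=0$, or if a center lay on the new edge of $j$, the $j$-th term of $R(X)$ is at most $0$. Otherwise it is at most $\min R$. As $\min R\ge0$, the solution $X$ is optimal. □

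For $q$ explicitly listed scenarios, Fact 2 gives the $q$ radii, and Lemma 1(b) with $N=nq$ solves (1) in $O(nq\log(nq))$ total time. For a box, the whole difficulty is to compute the $n$ radii $r_p(w^i)$ without solving $n$ problems.

## 3 Solution method

### 3.1 Principle

Fix a weight vector $w$. The demands $(v_i,w_i)$ with $w_i>0$ are called *customers*. We assume that there is at least one, since otherwise any single change leaves a radius of zero. Put

$$\lambda_0=r_p(w),\qquad \lambda_1=r_{p-1}(w),\qquad W=[\lambda_0,\lambda_1).$$

Raising a weight amounts to adding a demand at the same node. The new $p$-radius lies in $[\lambda_0,\lambda_1]$, because one center can be devoted to that node. For the same reason, when $p\ge2$, lowering one weight gives a $(p-1)$-radius in $[\lambda_0,\lambda_1]$. We may thus assume $\lambda_0<\lambda_1$ and consider only levels in $W$.

A single change may force all $p$ centers to move, so we work with packings of balls instead of centers. There are four steps:

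- One optimal solution splits the customers into $p$ classes. At every level of $W$, a maximum packing has one member in each class.
- Each customer belongs to a maximum packing up to a certain level, its *lifetime*.
- A new radius is a minimum over the classes of a maximum over their members, which involves only lifetimes and values of $\delta$.
- This expression is evaluated by $O(\log n)$ binary searches. The same evaluation computes the lifetimes, in two passes over the tree.

Except when applying Fact 2, we replace each node of degree larger than three by a path of copies joined by edges of length zero. One copy keeps the weight and the others get weight zero. Distances are unchanged, there are $O(n)$ nodes, and all degrees are at most three.

### 3.2 Classes and lifetimes

Let $\{x_1,\dots,x_p\}$ be an optimal solution for $w$. Assign each node to its nearest center, breaking ties by smallest index. The nodes assigned to $x_b$ form the *cell* $V_b$, and the customers located in $V_b$ form the *class* $C_b$. Every class is nonempty because $\lambda_0<\lambda_1$.

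If $v\in V_b$, the triangle inequality shows that all nodes between $v$ and $x_b$ are in $V_b$. Hence cells are connected. In the vertex version, $x_b\in V_b$.

At a level $\lambda\in W$, a *packing* is a set of $p$ customers that pairwise avoid each other. Packings exist by Fact 1. All balls of $C_b$ contain $x_b$, so a packing has exactly one member in each class. A customer is *live* at level $\lambda$ if it belongs to a packing.

Let $\sigma(k,l)=\min\{\lambda_1,\max\{\lambda_0,\delta(k,l)\}\}$. In the definitions below, an empty minimum equals $\lambda_1$. The *lifetime* of a customer $k$ is

$$\theta_k=\max_P\ \min\{\sigma(l,l'): l,l'\in P,\ l\ne l'\},$$

where $P$ ranges over the sets that contain $k$ and have one member in each class. Thus $k$ is live at $\lambda\in W$ if and only if $\theta_k>\lambda$. For any demand $z$, define

$$\beta_b(z)=\max_{l\in C_b}\min\{\theta_l,\sigma(z,l)\}. \tag{3}$$

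Then $\beta_b(z)>\lambda$ if and only if $z$ avoids some live member of $C_b$ at level $\lambda$. All these numbers lie in $[\lambda_0,\lambda_1]$. To prove that two of them are equal, it suffices to show that they exceed the same levels of $W$.

Fix a level $\lambda\in W$. The *gap* of a customer $k$ from a node $v$ is

$$g_v(k)=d(v,v_k)-\lambda/w_k .$$

A *leader of $C_b$ from $v$* is a live member of $C_b$ with the largest gap from $v$.

**Lemma 2.** *Let $k,l$ belong to the same class, and let $z$ be a demand with $g_{v_z}(k)\ge g_{v_z}(l)$. If $z$ avoids $l$, then $z$ avoids $k$.*

**Proof:** Let $m$ be the node common to the three paths joining $v_z$, $v_k$ and $v_l$. Put $s_k=\lambda/w_k-d(m,v_k)$ and $s_l=\lambda/w_l-d(m,v_l)$. The hypothesis says that $s_l\ge s_k$. Since $k$ and $l$ meet, $s_k+s_l\ge0$. Hence $s_l\ge0$, and $m$ is in the ball of $l$.

Suppose that $z$ meets $k$, at a point $y$ of the path from $v_z$ to $v_k$. If $y$ lies between $v_z$ and $m$, then $d(y,m)\le s_k\le s_l$, so $y$ is in the ball of $l$. Otherwise $m$ lies between $v_z$ and $y$, so $m$ is in the ball of $z$. In both cases $z$ meets $l$. □

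Root $T$ at a node $o$. Let $t_b$ be the top node of $V_b$, and let $T_b$ be the subtree rooted at $t_b$. For $b\ne a$, the connected set $V_b$ does not contain $t_a$, so it is either contained in $T_a$ or disjoint from it. In the first case we write $b\prec a$. This is a strict partial order. If $v\notin T_b$, the functions $g_v$ and $g_o$ differ by a constant on $C_b$, because all the paths involved pass through $t_b$.

The next lemma is the key to the method.

**Lemma 3.** *Let each $A_b\subseteq C_b$ contain the live members of $C_b$. Suppose that, whenever $b\prec a$, every member of $A_a$ avoids some member of $A_b$. For each $b$, choose any $f_b\in A_b$ that maximizes $g_o$. Then $\{f_1,\dots,f_p\}$ is a packing.*

*In particular, for every node $v$, any choice of one leader from $v$ in each class is a packing.*

**Proof:** By Lemma 2, a demand located outside $T_b$ that avoids some member of $A_b$ also avoids $f_b$.

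If $b\prec a$, then $f_a$ is located outside $T_b$ and avoids a member of $A_b$. So it avoids $f_b$.

If $a$ and $b$ are incomparable, take any packing, with members $k\in A_a$ and $l\in A_b$. Since $k$ is outside $T_b$ and avoids $l$, it avoids $f_b$. Since $f_b$ is outside $T_a$ and avoids $k$, it avoids $f_a$.

Finally, the sets of live members satisfy the hypothesis for every root, and we may take $o=v$. □

**Lemma 4.**

*(a) If $k\in C_a$, then $\theta_k=\min_{b\ne a}\beta_b(k)$.*

*(b) After a demand $z$ is added, the $p$-radius is $\min_b\beta_b(z)$.*

*(c) Let $p\ge2$. After the weight of $k\in C_a$ is lowered to $w'\ge0$, the $(p-1)$-radius is*
$$\max\Bigl\{\lambda_0,\ \max_{l\in C_a\setminus\{k\}}\theta_l,\ \min_{b\ne a}\beta_b(z)\Bigr\},\qquad z=(v_k,w').$$
*The second term is omitted if $C_a=\{k\}$, and the third if $w'=0$.*

**Proof:** Fix $\lambda\in W$. Suppose that a demand $z$ satisfies $\beta_b(z)>\lambda$ for all $b$ in some set $I$. Choose a leader from $v_z$ in each of these classes. The leaders avoid $z$ by Lemma 2, and they avoid each other by Lemma 3. With $z$, they form $|I|+1$ demands that pairwise avoid each other. We call this observation $(*)$.

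(a) If $k$ is in a packing, the other members are live and avoid $k$. The converse is $(*)$.

(b) By Fact 1, the new radius exceeds $\lambda$ if and only if $p+1$ demands pairwise avoid each other. Such a set must consist of $z$ and a packing, which gives $\beta_b(z)>\lambda$ for all $b$. The converse is $(*)$.

(c) The new $(p-1)$-radius exceeds $\lambda$ if and only if $p$ demands of the new instance pairwise avoid each other. Such a set without $z$ is a packing without $k$. It exists exactly when another member of $C_a$ is live.

If the set contains $z$, replacing $z$ by $k$ shrinks one ball and gives a packing. The other members are then live, so $\beta_b(z)>\lambda$ for all $b\neq a$. The converse is again $(*)$. □

Lemma 4(a) is circular, since (3) depends on the lifetimes. To break the circle, fix the root $o$ from now on and define

$$\eta_k=\min_{b\prec a}\beta_b(k)\qquad(k\in C_a). \tag{4}$$

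The algorithm keeps a *label* $\mu_l$ for each customer $l$. We say that $C_b$ is *ready for a node $v$* if $\mu=\theta$ on $C_b$, or if $\mu=\eta$ on $C_b$ and $v\notin T_b$.

**Lemma 5.** *Let $C_b$ be ready for $v$. At each level $\lambda\in W$, the set $\{l\in C_b:\mu_l>\lambda\}$ is nonempty, and every maximizer of $g_v$ on it is a leader from $v$. Moreover, for every demand $z$ located at $v$,*
$$\beta_b(z)=\max_{l\in C_b}\min\{\mu_l,\sigma(z,l)\}. \tag{5}$$

**Proof:** Only the case $\mu=\eta$, $v\notin T_b$ needs an argument. By Lemma 4(a), $\eta\ge\theta$. So the sets $A_c=\{l\in C_c:\eta_l>\lambda\}$ contain all live customers. By (4), they satisfy the hypothesis of Lemma 3.

A maximizer of $g_v$ on $A_b$ also maximizes $g_o$, so it can serve as $f_b$ in Lemma 3. It is therefore live, and hence a leader from $v$. By Lemma 2, if $z$ avoids a member of $A_b$, then it avoids this live member. This proves (5). □

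### 3.3 Evaluating the formulas

**Clusters.** We decompose $V$ recursively into connected sets called *clusters*. Each cluster $Z$ has at most three edges leaving it, whose endpoints in $Z$ are its *gates*. The first cluster is $V$. The children of a cluster $Z$ with several nodes are a singleton $\{c\}$ and the components of $Z\setminus\{c\}$, where $c$ is chosen as follows.

- If at most two edges leave $Z$, then $c$ is a centroid of $Z$. Each component has at most $|Z|/2$ nodes and at most three leaving edges.
- If three edges leave $Z$, then $c$ is the node common to the paths joining the three (possibly equal) gates. Each component has at most two leaving edges.

A cluster has at most four children, and the depth is $O(\log n)$. The decomposition has total size $O(n\log n)$ and is built within the same time.

A demand $z$ located outside $Z$ *enters* $Z$ at a gate $u$, namely the first node of $Z$ on any path from $v_z$ to $Z$. This gate is found in constant time by ancestor tests. On the customers of $Z$, the functions $g_{v_z}$ and $g_u$ differ by a constant.

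A class $C_b$ is *inner* to $Z$ if $V_b\subseteq Z$. Any other cell that meets $Z$ contains both ends of a leaving edge, so there are at most three such cells.

**Tables.** A *table* is a partition of $W$ into intervals $[\alpha,\alpha')$, each carrying a customer or a blank. It *accepts* $z$ at level $\lambda$ if its entry at $\lambda$ is a customer that avoids $z$ at that level.

In all our uses, the accepted levels form an interval $[\lambda_0,\lambda^*)$, and we call $\lambda^*$ the *value* of the table for $z$. To compute it, find by binary search the last interval $[\alpha,\alpha')$ whose entry $l$ satisfies $\sigma(z,l)>\alpha$. The value is $\min\{\alpha',\sigma(z,l)\}$, or $\lambda_0$ if there is no such interval. This takes $O(\tau\log n)$ time.

There is a *far table* for each cluster $Z$, each gate $u$ of $Z$ and each class $C_b$ having customers in $Z$. Its entry at $\lambda$ maximizes $g_u$ among those of these customers that satisfy $\mu_l>\lambda$. It is blank if there is none.

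As a function of $\lambda$, the gap of $l$ is a line segment over $[\lambda_0,\mu_l)$. By Fact 3, a far table on $m$ customers has $O(m)$ intervals and is built in $O(m\log n)$ time. By Lemma 2, its value for a demand $z$ entering at $u$ is

$$\max\{\min\{\mu_l,\sigma(z,l)\}: l\in C_b,\ v_l\in Z\}. \tag{6}$$

A cluster may have many inner classes. The next lemma replaces all their far tables by a single *near table*.

**Lemma 6.** *Let $u$ be a gate of a cluster $Z$ that has at least one inner class. Suppose that, for each inner class $C_b$, the entry $f_b$ of its far table at $u$ is a leader from $u$ at every level. Then one can build in $O(|Z|\log n)$ time a table whose value, for every demand $z$ entering $Z$ at $u$, is*
$$\min\{\beta_b(z): C_b\text{ inner to }Z\}.$$

**Proof:** Let $e_b(\lambda)$ be the distance from $u$ to the ball of $f_b$ at level $\lambda$. The entry of the near table at $\lambda$ is $f_b$, for an inner class that minimizes $e_b(\lambda)$.

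We claim that if $z$ meets some $f_c$, then it meets this entry. Let $y$ be a point common to the balls of $z$ and $f_c$, on the path joining their nodes. This path contains $u$.

- If $y$ lies between $v_z$ and $u$, then $u$ is in the ball of $f_c$. The balls of the leaders are disjoint by Lemma 3. So $c$ is the only class with $e_c(\lambda)=0$, and the entry is $f_c$.
- Otherwise, the ball of $z$ contains every admissible point within distance $d(u,y)$ of $u$. As $d(u,y)\ge e_c(\lambda)\ge e_b(\lambda)$, the demand $z$ meets the entry $f_b$.

Hence the table accepts $z$ exactly when $z$ avoids all the $f_b$. These are also leaders from $v_z$. By Lemma 2, acceptance is therefore equivalent to $\beta_b(z)>\lambda$ for all inner classes.

It remains to build the table. Let $h_b(\lambda)$ be the gap of $f_b$ from $u$. This function has $O(|C_b|)$ linear pieces. It is nonincreasing, being the maximum of decreasing functions over a shrinking set. In the absolute version, $e_b=\max\{0,h_b\}$.

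In the vertex version, the ball of $f_b$ is connected and contains $x_b$. So $e_b(\lambda)$ is attained on the path $\pi_b$ from $x_b$ to $u$, which lies in $Z$. A node $y$ of $\pi_b$ is in the ball if and only if

$$h_b(\lambda)\le d(u,y). \tag{7}$$

To see this, let $j$ be the projection of the node of $f_b$ onto $\pi_b$. For $y$ between $j$ and $u$, (7) restates the definition of the ball. All nodes between $x_b$ and $j$ are in the ball, and they satisfy (7) because $j$ does.

By (7), the nodes of $\pi_b$ enter the ball in order as $\lambda$ grows, and they never leave. We compute the step function $e_b$ by scanning $\pi_b$ and the far table together, stopping at the first node that does not enter within $W$. No node enters for two classes, since it would then lie in two disjoint balls at a common level. All the scans together thus take $O(|Z|)$ time.

In both versions, the functions $e_b$ consist of $O(|Z|)$ segments in total, each associated with one customer. Their lower envelope is the near table, and Fact 3 applies. □

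The value of a near table does not depend on the labels. Once built, the table remains valid when labels change.

**The procedure Eval.** Let $z$ be a demand located at $v\in V_a$, and let $I$ be one of the sets $\{1,\dots,p\}$, $\{b:b\ne a\}$ and $\{b:b\prec a\}$.

**Lemma 7.** *Suppose that all classes indexed by $I$ are ready for $v$ and that their far tables are up to date. Then*
$$\mathrm{Eval}(z,I)=\min_{b\in I}\beta_b(z)$$
*can be computed in $O(\tau\log^2n)$ time, apart from building the near tables that are used for the first time.*

**Proof:** Let $Y=\{v\}$. For the third choice of $I$, add to $Y$ the parent of $t_a$, if it exists. The maximal clusters disjoint from $Y$ partition $V\setminus Y$. Each is a child of a cluster that meets $Y$, so there are $O(\log n)$ of them. For the third choice of $I$, each lies inside $T_a$ or outside it, and we discard those outside.

The remaining clusters, together with $v$, cover exactly the cells indexed by $I\cup\{a\}$. The class $C_a$ is inner to none of them, so all their inner classes are indexed by $I$.

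In each remaining cluster that has inner classes, we search the near table at the gate $u$ where $z$ enters. On these classes $g_v$ and $g_u$ differ by a constant. Lemma 5 thus gives the hypothesis of Lemma 6, and the table can be built if it is missing.

For every other $b\in I$, equations (5) and (6) show that $\beta_b(z)$ is the maximum of $\lambda_0$ and of the values of its far tables in the remaining clusters. (A customer located at $v$ contributes only $\lambda_0$.) This requires at most three far tables per cluster. In all, $O(\log n)$ tables are searched. □

### 3.4 Algorithm

The following algorithm prepares the tables for a given vector $w$ and a given $p$.

**Algorithm**

1. **Classes**
   - Compute $\lambda_0$, $\lambda_1$ and an optimal solution (Fact 2). If $\lambda_0=\lambda_1$, stop.
   - Compute the cells, root the tree and build the clusters.
2. **Upward pass.** For all classes $C_a$, treating $C_b$ before $C_a$ whenever $b\prec a$:
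   - for all $k\in C_a$, set $\mu_k\leftarrow\mathrm{Eval}(k,\{b:b\prec a\})$;
   - build the far tables of $C_a$.
3. **Downward pass.** For all classes $C_a$, in the reverse order:
   - for all $k\in C_a$, set $\mu_k\leftarrow\mathrm{Eval}(k,\{b:b\ne a\})$;
   - rebuild the far tables of $C_a$.
4. **Completion.** Build the near tables that are still missing.

Recall that $\tau=1$ in the absolute version and $\tau=\log n$ in the vertex version.

**Theorem 1.** *A tree with $n$ nodes, a weight vector $w\ge0$ and an integer $p\ge1$ can be preprocessed in $O(\tau n\log^2n)$ time so that the following query takes $O(\tau\log^2n)$ time: given a node $v_i$ and a number $w'\ge0$, return the $p$-radius obtained when $w_i$ is replaced by $w'$ and all other weights are those of $w$.*

**Proof:** In phase 2, assume inductively that the classes $b\prec a$ carry the labels $\eta$. They are ready for all nodes of $V_a$, which lie outside $T_b$. By Lemma 7 and (4), $C_a$ also receives the labels $\eta$.

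In phase 3, assume that the classes already treated carry the labels $\theta$, and let $b\ne a$. If $a\prec b$, then $C_b$ has been treated. Otherwise $V_a$ is disjoint from $T_b$, and $C_b$ carries either $\eta$ or $\theta$. In both cases $C_b$ is ready for all nodes of $V_a$. By Lemmas 7 and 4(a), $C_a$ receives the labels $\theta$. After phase 3, every class is ready for every node.

Phase 1 takes $O(n\log n)$ time. Each customer belongs to $O(\log n)$ far tables, and each far table is built twice, for a total of $O(n\log^2n)$. Each near table is built once, for a total of $O(\sum_Z|Z|\log n)=O(n\log^2n)$. The at most $2n$ calls to Eval take $O(\tau n\log^2n)$ time.

We run the algorithm for $p$ and for $p+1$. An increase of a weight is answered by Lemma 4(b) with the first structure. A decrease is answered by Lemma 4(c) with the second, for which we also store the two largest lifetimes of each class. Either query needs at most one call to Eval. If the relevant run stopped in phase 1, the answer is $r_p(w)$. □

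Our main result follows.

**Theorem 2.** *For arbitrary $p$, the minmax regret $p$-center problem on a tree with interval weights can be solved in $O(n\log^2n)$ time in the absolute version and in $O(n\log^3n)$ time in the vertex version. If $S$ is a union of $q$ boxes, it can be solved in $O(nq(\tau\log^2n+\log q))$ time.*

**Proof:** For each box, apply Theorem 1 to $w^-$ and obtain the radii $r_p(w^i)$ by $n$ queries. By Lemma 1(a), $R$ is now the maximum of $nq$ known terms. Lemma 1(b) minimizes it in $O(nq\log(nq))$ time. □

Discrete scenarios that describe local events, such as the growth or decline of one town, need not be expanded into $nq$ weights.

**Theorem 3.** *Let $S$ consist of $q$ scenarios, each specified by changing one coordinate of a common vector $w$. Then the minmax regret $p$-center problem on a tree can be solved in $O(\tau(n+q)\log^2(n+q))$ time.*

**Proof:** Let scenario $s$ give weight $a_s$ to node $v_{i(s)}$. Theorem 1 provides its radius $c_s$. The maximal regret is the maximum of the $q$ terms $a_sd(X,v_{i(s)})-c_s$ and of the terms
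$$w_id(X,v_i)-\min\{c_s:i(s)\ne i\},$$
one for each $i$ such that this set is nonempty. If $s_0$ has the smallest radius, all these minima equal $c_{s_0}$, except possibly for $i=i(s_0)$. They are thus found in $O(n+q)$ time, and Lemma 1(b) applies. □

## 4 An illustrative example

Consider the absolute version with $p=2$. The tree has edges $(v_1,v_2)$, $(v_2,v_3)$, $(v_3,v_4)$ and $(v_3,v_5)$, of lengths $8$, $4$, $6$ and $2$. Node $v_4$ has weight $1$, and the other weights lie in $[1,3]$.

For the lower weights, $\lambda_0=4$ and $\lambda_1=9$. An optimal solution consists of the midpoint of $(v_1,v_2)$ and the point of $(v_3,v_4)$ at distance $2$ from $v_3$. The classes are $C_1=\{1,2\}$ and $C_2=\{3,4,5\}$.

With root $v_1$, the upward pass gives $\eta$ and the downward pass gives $\theta$. Table 1 lists them, with the results of the queries $z_i=(v_i,w_i^+)$.

| | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ |
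|---|---|---|---|---|---|
| $\eta_i$ | 9 | 5 | 9 | 9 | 9 |
| $\theta_i$ | 9 | 5 | 6 | 9 | 7 |
| $\beta_1(z_i)$ | 5 | 6 | 9 | 9 | 9 |
| $\beta_2(z_i)$ | 9 | 7.5 | 4.5 | 4 | 6 |
| $r_2(w^i)$ | 5 | 6 | 4.5 | 4 | 6 |

Table 1: Labels and perturbed radii

The first column shows the role of lifetimes. When $v_1$ has weight $3$, serving $v_1$ and $v_2$ together costs $6$. However, customer $2$ ceases to be live at level $5$, where the second center can take it over. The new radius is therefore $5$.

Writing $d_i=d(X,v_i)$, equation (2) becomes

$$R(X)=\max\{3d_1-5,\ 3d_2-6,\ 3d_3-4.5,\ d_4-4,\ 3d_5-6\}.$$

Place one center at $v_1$ and the other on $(v_2,v_3)$ at distance $3$ from $v_2$. The maximal regret is $3$. This is optimal, since a smaller value requires $d_1<8/3$, $d_2<3$ and $d_4<7$, and hence three centers. The solution chosen for the lower weights has maximal regret $7$.

## 5 Mixtures of scenarios

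A planner may also wish to allow all futures lying between the listed scenarios, that is, their convex hull. When the cost is linear in the data, this changes nothing, because the regret is then convex in the data. For the $p$-center problem it changes the complexity.

**Theorem 4.** *Consider the absolute version, with $p$ part of the input and $S$ the convex hull of a given finite set of weight vectors. Deciding whether the optimal value of (1) is zero is coNP-hard, even on a path with all weights in $[1,2]$. Hence, unless P = NP, this value cannot be approximated within any factor in polynomial time.*

**Proof:** We reduce from the independent set problem. Let $H$ be a graph on $\{1,\dots,N\}$, let $2\le K\le N$, and put $\varepsilon=1/(5N)$. On the simplex $\{t\ge0:\sum_it_i=K\}$, consider the conditions

$$t_i<1+\varepsilon,\quad t_i(1-t_i)<\varepsilon\quad(1\le i\le N),\qquad t_i+t_j<1+\varepsilon\quad(ij\text{ an edge of }H). \tag{8}$$

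The incidence vector of an independent set of size $K$ satisfies (8). Conversely, (8) forces $t_i<2\varepsilon$ or $t_i>1-2\varepsilon$ for each $i$. The indices of the second kind form an independent set $J$, and $K<|J|+3\varepsilon N$ gives $|J|\ge K$.

We represent each condition by a *pair* of nodes joined by an edge of length $L\ge1$. Their weights are affine in $t$ and lie in $[1,2]$, and the pair has $\delta<1$ exactly when the condition holds.

- For a condition $s<1+\varepsilon$, where $s$ is $t_i$ or $t_i+t_j$, both weights are $1+s/K$, and $L=2K/(K+1+\varepsilon)$. Then $\delta=(K+s)/(K+1+\varepsilon)$.
- For $t_i(1-t_i)<\varepsilon$, the weights are $(3K+t_i)/(2K)$ and $(3K+1-t_i)/(2K)$, and $L=2K(6K+1)/(9K^2+3K+\varepsilon)$. Then
$$\delta=\frac{9K^2+3K+t_i(1-t_i)}{9K^2+3K+\varepsilon}.$$

Arrange the pairs along a path. Append one more pair, with weights $1$ and $2$ in this order and $L=1$, and then a final node of weight $2$. Consecutive pairs, and the final node, are joined by *connecting* edges of length $1$. If there are $m$ pairs, let $p=m+1$. The listed scenarios correspond to the $N$ vertices of the simplex, so $S$ corresponds to the whole simplex.

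Let $X_0$ consist of the first node and the midpoints of the $m$ connecting edges. Its cost is $1$ for every $t$.

At a cost below $1$, a center serves at most two nodes, which must be adjacent, and the final node must be served alone. So each pair has its own center, and this center lies strictly between the two nodes of the pair. It follows that the $p$-radius is below $1$ if $t$ satisfies (8), and equals $1$ otherwise.

If $H$ has no independent set of size $K$, we conclude that $R(X_0)=0$. Otherwise, suppose that $R(X)=0$. Then $X$ has cost below $1$ for some $t$, so it has the form just described. Now take $t_1=K$. The pair representing $t_1<1+\varepsilon$ has $\delta>1$, and all centers other than its own are at distance more than $1$ from both its nodes. So $X$ costs more than $X_0$, a contradiction. □

## 6 Conclusions

On a tree with known edge lengths, the minmax regret $p$-center problem with interval demands can be solved in near-linear time for every $p$. The $n$ perturbed problems of the classical reduction share one partition into classes, and one lifetime per customer is enough to solve them all. Intervals and discrete scenarios can be combined in time near-linear in the input size. Taking the convex hull of the scenarios, on the other hand, makes the optimal regret of the absolute version hard to compute.

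Three questions remain. The first is whether the interval problem can be solved in $O(n\log n)$ time. The second is whether Theorem 3 extends to scenarios that change two weights, for which Lemma 3 no longer supplies a single best packing. The third is whether near-linear time is possible for arbitrary $p$ on cactus networks, where Fact 1 fails.
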